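# THE ENVIRONMENT–MOMENT LAW: IDENTIFYING, LEARNING AND CERTIFYING INTERACTIONS OF EVERY ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many environments are needed to recover an order-$q$ interaction mechanism on $d$ variables when each reports only moments of order $\ell<q$? Recent work answered this for quadratic mechanisms and found that efficient certification needs more environments than optimal learning. We answer it, to leading order in $d$, for every $q$ and $\ell$. For any mixture of moment orders, the unidentified fraction of the mechanism is a hypergraph matching polynomial, and identification occurs on Shearer's boundary for the Lovász local lemma. With $s=q-\ell\ge2$, the threshold is asymptotic to $\lambda d^s/s!$, where $\lambda$ is the first zero of that polynomial. With $s=1$, it is $d-h_q\sqrt{2d}+O(d^{1/4})$, where $h_q$ is the largest zero of the $q$th Hermite polynomial. Counting equations gives the wrong threshold exactly when $q\le2\ell$. The law survives noise: random environments attain it in Bayes risk, and designed environments attain the minimax rate just past the threshold. Matching certification bounds over all fixed designs show that learning and certification separate only for $(q,\ell)=(2,1)$ and $(3,2)$. The proof also establishes the leading term of the Fröberg–Iarrobino prediction for fat points of arbitrary multiplicities, in fixed degree and growing dimension.

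## 1 INTRODUCTION

How much environmental diversity can replace an unreported moment? A source that releases only low-order summaries cannot reveal a high-order mechanism by itself. Its summaries do change with the covariate distribution, however, and the changes carry information about the missing interactions. With enough environments the whole mechanism becomes visible. The exchange rate determines what can be learned from aggregate data, and when a simpler model can be certified as adequate.

Anonymous (2026), which we call the source paper, posed this problem for mechanisms on the hidden orientations of hypergraph trades. For quadratic mechanisms and first moments, it proved that about $d-\sqrt{2d}$ environments suffice for identification and optimal learning. Within a class of isotropic designs, efficient certification needs more. It named this separation the *higher-order identifiability paradox*. Beyond quadratics it gave an equation-counting lower bound and a Möbius-inversion construction, which differ by a factor $\binom q\ell$. It gave no fixed-budget rates there.

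The obstacle is that different environments report overlapping information. After homogenizing the mechanism to a form $F$ of degree $q$, an environment at $x$ reveals the directional derivative $\partial_x^sF$, where $s=q-\ell$. If $2s\le q$, then two environments both reveal $\partial_x^s\partial_{x'}^sF$. These redundancies have redundancies of their own, and all of them matter at leading order.

We show that they are counted by matchings among the $q$ slots of an interaction. Table 1 gives examples. The paper makes three contributions.

- **We determine what any mixture of environments identifies.** One generating function gives the unidentified fraction and the sharp threshold at every interaction order (Section 4).
- **We show that the threshold is statistical.** Random environments learn the whole identified fraction on average. Designed environments attain the minimax rate with arbitrarily small slack (Sections 5 and 6).
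- **We classify the paradox.** We find the optimal certification tolerance over all fixed designs. Certification has a separate threshold for exactly two pairs $(q,\ell)$ (Section 6).

Table 1: **Environments needed for identification.** Entries are leading terms. The first row is the case solved in the source paper.

| $(q,\ell)$ | Equation count | Möbius design | True threshold | Separate certification threshold |
|---|---|---|---|---|
| $(2,1)$ | $d/2$ | $d$ | $d-\sqrt{2d}$ | yes |
| $(3,2)$ | $d/3$ | $d$ | $d-\sqrt{6d}$ | yes |
| $(4,3)$ | $d/4$ | $d$ | $d-\sqrt{(6+2\sqrt6)d}$ | no |
| $(3,1)$ | $d^2/6$ | $d^2/2$ | $d^2/6$ | no |
| $(4,2)$ | $d^2/12$ | $d^2/2$ | $d^2/(6+2\sqrt6)$ | no |
| $(6,3)$ | $d^3/120$ | $d^3/6$ | $d^3/(60+18\sqrt{10})$ | no |

## 2 RELATED WORK

The problem joins learning from several environments, polynomial interpolation, and the geometry of subspaces in a tensor product.

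**Environment complexity.** Invariant prediction uses heterogeneity to identify stable mechanisms, and the number of environments it needs is a basic limitation (Peters et al., 2016; Arjovsky et al., 2019; Rosenfeld et al., 2021). We use the multilinear model of Appendix E.9 of the source paper and extend its Gaussian channel to all moment orders. We also borrow its zero-diagonal completion argument, its extra weight on coordinate directions, and its reduction of certification to Gaussian energy testing (see Ingster & Suslina, 2003).

**Fat points and powers of linear forms.** Hermite interpolation is dual to ideals generated by powers of linear forms (Emsalem & Iarrobino, 1995). Their expected Hilbert function comes from Fröberg (1985) and Iarrobino (1997). The prediction is not always exact (Chandler, 2005; Boij & Lundqvist, 2026). Alexander & Hirschowitz (1995, 2000) settled first derivatives, and bounded multiplicities in fixed dimension and large degree. In fixed degree and large dimension, the method of Nenashev (2017) gives the leading term when $q<2s$. In the same range, Boij et al. (2026) obtain the exact answer for generic forms. That range contains none of the redundancies described above. Theorem 4.1 gives the leading term for powers of linear forms in every fixed degree, with mixed exponents.

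**The local lemma.** Shearer (1985) found the optimal criterion for the Lovász local lemma. Sattath et al. (2016) extended its sufficiency to subspaces of a tensor product, and He et al. (2019) proved it tight there. Our Lemma A.2 is a version of the theorem of He et al. It follows their inductive strategy of splitting a tensor factor and using genericity to meet several requirements at once. We need an explicit overhead, and we need constraints spanned by product vectors, which can behave differently from generic ones (Laumann et al., 2010). The link between matchings and Hermite polynomials is classical (Heilmann & Lieb, 1972).

**Random tensor features.** For $\ell=0$, the information matrix of random environments is a sample covariance of tensor features, for which Marchenko–Pastur laws are known (Bryson et al., 2021). For $q\le2\ell$, its rank already departs from that prediction. We control the bottom of its spectrum by Lindeberg replacement (Chatterjee, 2006) combined with concavity.

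## 3 SETTING AND OBSERVATION MODEL

**Stable mechanism.** Fix $q\ge2$. Let $X\in\{-1,1\}^d$ and

$$\mathbb E[Y\mid X]=\tfrac12+f(X),\qquad f(x)=\sum_{|S|\le q}\theta_Sx^S,\qquad x^S=\prod_{i\in S}x_i.$$

There are $D\sim d^q/q!$ coefficients. The target law is uniform, so squared prediction error is measured by $\|f\|^2=\sum_S\theta_S^2$. For $0\le k<q$, restricting to interactions of order at most $k$ loses

$$V_k(f)=\sum_{|S|>k}\theta_S^2.$$

The coarse-view loss in the source paper is $V_0$.

**Aggregate releases.** Environment $e$ has independent coordinates with mean $x_e$, where $\|x_e\|_2\le\alpha\le1/2$. It has a moment order $\ell_e<q$ and a *gap* $s_e=q-\ell_e$. Put $\psi^e_T=\prod_{i\in T}(X_i-x_{e,i})/(1-x_{e,i}^2)$. Expanding $f$ about $x_e$ gives $\mathbb E_e[(Y-\frac12)\psi_T^e]=\partial_Tf(x_e)$. With budgets $n_e>0$ summing to $N$, we observe

$$\partial_Tf(x_e)+\frac{\sigma}{\sqrt{n_e}}\zeta_{e,T},\qquad |T|\le\ell_e,\qquad \zeta_{e,T}\overset{\rm iid}{\sim}N(0,1).$$

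A *design* is a choice of means and budgets. Its information form is

$$\mathcal I(f)=\sigma^{-2}\sum_en_e\sum_{|T|\le\ell_e}\bigl(\partial_Tf(x_e)\bigr)^2,$$

which we also regard as a $D\times D$ matrix. The design *identifies* the mechanism if $\ker\mathcal I=0$.

**Conventions.** *Generic* means outside a proper algebraic subset. Generic choices maximize rank. The dimension is always sufficiently large. Unless stated otherwise, implicit constants depend only on $q$, a slack $\xi\in(0,1)$, and an error level $\delta\in(0,1/4)$.

## 4 MATCHINGS DETERMINE WHAT ENVIRONMENTS IDENTIFY

For $\mathbf p=(p_1,\dots,p_q)\ge0$, define

$$\sum_{j\ge0}M_j(\mathbf p)\frac{t^j}{j!}=\exp\Bigl(t-\sum_{s=1}^qp_s\frac{t^s}{s!}\Bigr).\tag{1}$$

For $j\le q$, the polynomial $M_j$ sums $\prod_S(-p_{|S|})$ over all families of disjoint nonempty subsets of $[j]$. Let

$$\mathcal R_q=\{\mathbf p\ge0:M_1(\mathbf p),\dots,M_q(\mathbf p)>0\},\qquad \phi_q(\mathbf p)=M_q(\mathbf p)\,\mathbf 1\{\mathbf p\in\mathcal R_q\}.$$

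The set $\mathcal R_q$ is Shearer's region for events indexed by subsets of $[q]$, with two events dependent when their subsets meet.

**Theorem 4.1 (Powers of linear forms in high dimension).** *For each $s\le q$, take the $s$th powers of $E_s$ generic linear forms in $n$ real variables. Let $H_q$ be the codimension in degree $q$ of the ideal they generate.*

*(a) With $p_s=s!E_s/n^s$,*

$$H_q=\phi_q(\mathbf p)\frac{n^q}{q!}+O(n^{q-1/2}).$$

*(b) Let $\mathbf p\in[0,1]^q$ satisfy $\phi_q(\mathbf p)=0$. If $E_s\ge p_sn^s/s!+C_qn^{s-1/2}$ whenever $p_s>0$, then $H_q=0$.*

The Fröberg–Iarrobino prediction is the series $\prod_s(1-t^s)^{E_s}/(1-t)^n$, cut off at its first nonpositive coefficient. After substituting $t/n$ for $t$, this series converges to (1). Part (a) therefore proves its leading term.

**Theorem 4.2 (The environment–moment law).** *Suppose $E_s$ environments have gap $s$, and put $p_s=s!E_s/d^s$. For generic means,*

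$$\frac{\dim\ker\mathcal I}{D}=\phi_q(\mathbf p)+O(d^{-1/2}),$$

*and no placement has a smaller kernel. If $\phi_q(\mathbf p)=0$, then adding $O(d^{s-1/2})$ generic environments of each gap $s$ already in use identifies the mechanism.*

For a single gap $s\ge2$, write

$$M_{q,s}(p)=\sum_{0\le j\le q/s}\frac{q!\,(-p)^j}{j!\,(s!)^j\,(q-sj)!},$$

and let $\lambda_{q,s}$ be its first positive zero. In terms of the probabilists' Hermite polynomial, $M_{q,2}(p)=p^{q/2}\mathrm{He}_q(p^{-1/2})$. Hence $\lambda_{q,2}=h_q^{-2}$, where $h_q$ is the largest zero of $\mathrm{He}_q$.

**Corollary 4.3 (Sharp environment count).** *The least number of environments of moment order $\ell=q-s$ that can identify the mechanism is*

$$E^\star=\begin{cases}\lambda_{q,s}\,d^s/s!+O(d^{s-1/2}),&s\ge2,\\[2pt] d-h_q\sqrt{2d}+O(d^{1/4}),&s=1.\end{cases}$$

*It is asymptotic to the equation count $\binom dq/\binom d\ell$ if and only if $q>2\ell$.*

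The equation count can be wrong by an arbitrarily large factor. For $s=2$, the limiting ratio is $\binom q2/h_q^2$, which is at least $(q-1)/8$ because $h_q\le2\sqrt q$.

## 5 UNDESIGNED ENVIRONMENTS OBEY THE SAME LAW

Generic rank leaves open whether the identified directions are visible at a reasonable budget. We first address this when the analyst has no control over the environments. Give the coefficients independent $N(0,\rho^2)$ priors. The Bayes risk divided by the prior energy is

$$\mathcal B=D^{-1}\operatorname{tr}(I+\rho^2\mathcal I)^{-1}.$$

**Theorem 5.1 (Learning curve of random environments).** *Let $d\to\infty$ with $s!E_s/d^s\to p_s<\infty$ for each $s$. Draw the means independently and uniformly from the sphere of radius $\alpha$. If*

$$\mathrm{snr}:=\min_e\rho^2n_e\alpha^{2s_e}/\sigma^2\longrightarrow\infty,$$

*however slowly, then $\mathcal B\to\phi_q(\mathbf p)$ in probability. Every design with these environment counts has $\mathcal B\ge\phi_q(\mathbf p)-o(1)$, whatever its budget.*

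For one gap with $p_s>0$ and equal budgets, the condition reads $N\gg\sigma^2d^s/(\rho^2\alpha^{2s})$. This is the budget scale of the minimax bound below, with $R^2=D\rho^2$. Randomness costs no logarithmic factor here.

## 6 LEARNING AND CERTIFYING AT THE THRESHOLD

Now let all environments have gap $s$, and assume $\|f\|\le R$. Designs are deterministic, as in the source paper, but their means and budgets are otherwise unrestricted. Put

$$v=\frac{\sigma^2d^s}{N\alpha^{2s}},\qquad E_\xi=\begin{cases}\lfloor(1+\xi)\lambda_{q,s}d^s/s!\rfloor,&s\ge2,\\ d+1-\lfloor(1-\xi)h_q\sqrt{2d}\rfloor,&s=1.\end{cases}$$

Thus $E_\xi$ lies just past the identification threshold.

**Theorem 6.1 (Optimal learning at every order).** *For every $E\ge E_\xi$, optimizing over designs with at most $E$ environments gives*

$$\inf_{\rm design}\ \inf_{\hat f}\ \sup_{\|f\|\le R}\mathbb E\|\hat f-f\|^2\asymp\min\{R^2,\ vd^q\}.$$

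Below $E^\star$, the worst-case risk is $R^2$ at every budget. From $E_\xi$ onward, further environments improve only the constant.

A rule *certifies order $k$ at tolerance $\varepsilon$* if it accepts with probability at least $1-\delta$ whenever $V_k(f)=0$, and with probability at most $\delta$ whenever $V_k(f)\ge\varepsilon$. The coefficients of order at most $k$ are unknown.

**Theorem 6.2 (Optimal certification at every order).** *Let $0\le k<q$ and $E\ge E_\xi$. Set*

$$m=\max\{0,d+1-E\},\qquad r=v\Bigl(d^{q/2}+\frac{m^{q/2+4}}{d}\Bigr).$$

*If $r\le cR^2$ for a sufficiently small constant $c$, the smallest certifiable tolerance over designs with at most $E$ environments is $\asymp r$.*

**Where the paradox occurs.** With unlimited environments, the tolerance has order $vd^{q/2}$. For $s\ge2$ we have $m=0$, so this rate is already attained at $E_\xi$. For $s=1$ it is attained exactly when

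$$m\lesssim d^{(q+2)/(q+8)}.$$

Identification already forces $m\lesssim\sqrt d$, so the condition is an additional restriction only for $q=2$ and $q=3$. At $E_\xi$, these cases lose factors $d^{1/2}$ and $d^{1/4}$. For every other pair $(q,\ell)$, the three tasks share one threshold.

**Empirical moments.** The upper bounds in both theorems also hold, with $\sigma^2=1$, when environment $e$ releases averages of $(Y-\frac12)\psi_T^e$ over $n_e$ independent records with binary labels. This requires $N\ge Cd^s$ and is proved in Appendix E.1. The lower bounds concern the Gaussian channel.

## 7 CONCLUSION

The tradeoff between environment diversity and moment order is governed by the generating function (1). It gives the identified fraction of a mechanism and the limiting Bayes risk of random environments. It also locates the onset of minimax learning. Certification follows the same threshold, with two exceptions.

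Our results hold for fixed $q$ and product environments. We do not determine the exact integer $E^\star$, or whether the slack $\xi$ can be removed beyond the quadratic case. It also remains open whether random environments attain the worst-case rates of Section 6 at the threshold.

# APPENDIX

## A MATCHING POLYNOMIALS AND PRODUCT VECTORS

### A.1 The positivity region

Differentiating (1) gives, with $M_j=0$ for $j<0$,

$$\frac{\partial M_j}{\partial p_s}=-\binom jsM_{j-s},\qquad M_j=M_{j-1}-\sum_s\binom{j-1}{s-1}p_sM_{j-s}.\tag{2}$$

**Lemma A.1.** *The region $\mathcal R_q$ lies in $[0,1)^q$ and is closed under decreasing coordinates. The function $\phi_q$ is Lipschitz. For a single gap $s\ge2$, the region is $[0,\lambda_{q,s})$, and on it $\phi_q\gtrsim\lambda_{q,s}-p$.*

*Proof.* On $\mathcal R_q$, the recurrence gives $0<M_q\le\dots\le M_0=1$ and $p_s\le M_{s-1}-M_s<1$. For $\mathbf p\in\mathcal R_q$, the derivative identity shows by induction on $j$ that $M_j$ is nonincreasing and positive on the box $[0,\mathbf p]$.

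At a boundary point of $\mathcal R_q$ relative to the orthant, some $M_j$ vanishes, and therefore $M_q$ vanishes. So $\phi_q$ is continuous. Along each segment it is piecewise polynomial with bounded derivative, which makes it Lipschitz.

For a single gap, $M_{j,s}=1$ when $j<s$, and $M_{s,s}=1-p$. Set $\lambda_{j,s}=\infty$ for $j<s$. We show by induction that $\lambda_{j,s}<\lambda_{j-1,s}$ for $j>s$. At $p=\lambda_{j-1,s}$ we have $M_{j-s,s}(p)>0$, because $s\ge2$. The recurrence then gives $M_{j,s}(p)<0$, as required. Finally, on $[0,\lambda_{q,s}]$,

$$-M_{q,s}'=\binom qsM_{q-s,s}\ge\binom qsM_{q-s,s}(\lambda_{q,s})>0.\qquad\square$$

### A.2 Product vectors attain Shearer's bound

Let $Q$ be a finite set. Take a finite family of nonempty subsets $S\subseteq Q$, with repetitions allowed, and weights $p_S\ge0$. For $A\subseteq Q$, let $M(A)$ be the sum of $\prod(-p_S)$ over pairwise disjoint subfamilies inside $A$. For $i\in A$,

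$$M(A)=M(A\setminus i)-\sum_{i\in S\subseteq A}p_SM(A\setminus S).\tag{3}$$

Write $\mathcal T_A=\bigotimes_{i\in A}\mathbb R^b$. Given subspaces $W_S\subseteq\mathcal T_S$, define

$$\mathcal Q(A)=\mathcal T_A\Big/\sum_{S\subseteq A}W_S\otimes\mathcal T_{A\setminus S}.$$

**Lemma A.2.** *Let each $W_S$ be spanned by at least $\lfloor p_Sb^{|S|}+|Q|b^{|S|-1}\rfloor$ product vectors with generic factors. If $M(A)\le0$ for some $A\subseteq Q$, then $\mathcal Q(Q)=0$. Otherwise $\dim\mathcal Q(Q)\le M(Q)b^{|Q|}$.*

*Proof.* We use induction on $|Q|$, the empty set being trivial. The conclusion is a lower bound on a rank. It therefore suffices to exhibit one choice of product vectors, possibly with fewer vectors than allowed.

If $M(A)\le0$ for a proper subset $A$, then induction gives $\mathcal Q(A)=0$, and hence $\mathcal Q(Q)=0$. So assume that $M$ is positive on proper subsets. By (3), it is nonincreasing on them under inclusion.

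Fix $i\in Q$ and put $A=Q\setminus i$. For each $S\ni i$, define

$$a_S=\frac{p_SM(Q\setminus S)}{M(A)},\qquad p_S'=\frac{M(A)}{M(Q\setminus S)}\le1.$$

Then $a_Sp'_S=p_S$, and (3) gives $1-\sum_{S\ni i}a_S=M(Q)/M(A)$. In the $i$th factor, choose subspaces $L_S$ of dimension $\min\{b,\lceil a_Sb\rceil\}$ whose sum $L$ satisfies

$$\operatorname{codim}L\le b\max\{0,M(Q)/M(A)\}.\tag{4}$$

If $S=\{i\}$, take $W_S=L_S$. This uses at most $p_Sb+1$ vectors.

If $S\ni i$ and $|S|\ge2$, consider the family inside $A$ with one extra set $S\setminus i$ of weight $p_S'$. Its polynomial on $A$ is $M(A)-p'_SM(Q\setminus S)=0$. By induction, for generic vectors on the original sets inside $A$, there is a space $W'_S\subseteq\mathcal T_{S\setminus i}$ whose addition makes the quotient of $\mathcal T_A$ zero. It is spanned by at most $p_S'b^{|S|-1}+(|Q|-1)b^{|S|-2}$ product vectors.

There are finitely many such $S$. We can thus fix the vectors inside $A$ so that all these statements hold together, along with $\dim\mathcal Q(A)\le M(A)b^{|A|}$.

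Take $W_S=L_S\otimes W_S'$. The number of product vectors needed is at most

$$(a_Sb+1)p_S'b^{|S|-1}+b(|Q|-1)b^{|S|-2}\le p_Sb^{|S|}+|Q|b^{|S|-1}.$$

Each $L_S\otimes\mathcal T_A$ now vanishes in $\mathcal Q(Q)$. So $\mathcal Q(Q)$ is a quotient of $(\mathbb R^b/L)\otimes\mathcal Q(A)$, and (4) finishes the proof. □

We apply the lemma with $|Q|=q$, to all subsets $S$ with $p_{|S|}>0$, weighted by $p_{|S|}$. Then $M(A)=M_{|A|}(\mathbf p)$, and both cases read

$$\dim\mathcal Q(Q)\le\phi_q(\mathbf p)\,b^q.\tag{5}$$

## B PROOFS OF THE IDENTIFICATION LAW

### B.1 Proof of Theorem 4.1

**Upper bound.** It suffices to construct one system of linear forms. Let $b=\lceil\sqrt n\rceil$, and use $b$ blocks of $b$ variables. Setting the surplus variables to zero afterward can only shrink the quotient. Let $J$ be the ideal generated by all quadratic monomials within a block. Then $\dim J_q=O(n^{q-1/2})$. Modulo $J$, the forms of degree $q$ are the direct sum of the spaces $\mathcal T_Q$ over $q$-sets $Q$ of blocks.

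Fix $\mathbf p'\in[0,1]^q$. For each $s$ with $p_s'>0$ and each $s$-set $S$ of blocks, take $\lfloor p_s'b^s+qb^{s-1}\rfloor$ linear forms $\sum_{i\in S}u_i$, with $u_i$ generic in block $i$. For each $s$, this uses at most

$$p_s'n^s/s!+O(n^{s-1/2})$$

forms. Modulo $J$, we have $(\sum_{i\in S}u_i)^s=s!\prod_{i\in S}u_i$. Thus (5) applies in every summand $\mathcal T_Q$. The codimension of the ideal in degree $q$ is at most

$$\binom bq\phi_q(\mathbf p')b^q+\dim J_q=\phi_q(\mathbf p')\frac{n^q}{q!}+O(n^{q-1/2}).$$

Choose $p'_s=\min\{1,\max\{0,p_s-Cn^{-1/2}\}\}$ with $C$ large, so that at most $E_s$ forms are used. Lemma A.1 gives the upper bound in (a). The same argument applies in every lower degree.

**Exact vanishing.** If only $p_1$ is positive, then $\phi_q(\mathbf p)=0$ forces $p_1=1$, and (b) is immediate. Otherwise choose $s\ge2$ with $p_s>0$, and run the construction with $\mathbf p'=\mathbf p$. The resulting ideal, together with $J_q$, contains every form of degree $q$.

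For each union of $s-1$ blocks, add $s$th powers that span all forms of degree $s$ in those variables. This costs $O(b^{s-1}b^s)=O(n^{s-1/2})$ powers. A monomial in $J_q$ has two factors from one block, so it has a divisor of degree $s$ meeting at most $s-1$ blocks. The added powers therefore generate $J_q$, which proves (b).

**Lower bound.** We may assume $\mathbf p\in\mathcal R_q$. Add the generic powers one at a time. By Lemma A.1, every intermediate density vector $\mathbf p'$ lies in $\mathcal R_q$.

Adding a form of degree $s$ lowers $H_q$ by at most the current value of $H_{q-s}$. By the upper bound just proved, that value is at most

$$M_{q-s}(\mathbf p')\frac{n^{q-s}}{(q-s)!}+O(n^{q-s-1/2}).$$

The same step raises $p_s'$ by $s!/n^s$. By (2), it lowers $M_q(\mathbf p')n^q/q!$ by

$$M_{q-s}(\mathbf p')\frac{n^{q-s}}{(q-s)!}+O(n^{q-2s}).$$

Initially $H_q\ge n^q/q!$, and there are $O(n^s)$ steps of degree $s$. Summing the errors gives $H_q\ge M_q(\mathbf p)n^q/q!-O(n^{q-1/2})$. □

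### B.2 Proof of Theorem 4.2

First allow all polynomials of degree at most $q$. Homogenize such a polynomial to a form $F$ of degree $q$ in $n=d+1$ variables, and put $\tilde x_e=(1,x_e)$. By Euler's identity, all derivatives of order at most $\ell_e$ vanish at $x_e$ exactly when all derivatives of $F$ of order $\ell_e$ vanish at $\tilde x_e$. For $|\tau|=\ell_e$,

$$\partial^\tau\partial_{\tilde x_e}^{s_e}F=s_e!\,(\partial^\tau F)(\tilde x_e).$$

The condition is therefore $\partial_{\tilde x_e}^{s_e}F=0$. The common solutions form the annihilator, in degree $q$, of the ideal generated by these powers. For generic means they have dimension $H_q$.

The kernel of $\mathcal I$ consists of the multiaffine solutions. Multiaffine polynomials have codimension $O(d^{q-1})$, so

$$H_q-O(d^{q-1})\le\dim\ker\mathcal I\le H_q.$$

Apply Theorem 4.1. By Lemma A.1, capping each $p_s$ at one does not change $\phi_q$, and replacing $d+1$ by $d$ is absorbed in the error terms. Generic means maximize rank, which gives the claim for arbitrary placements. □

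### B.3 Proof of Corollary 4.3

For $s\ge2$, combine Theorem 4.2 with the last assertion of Lemma A.1.

Let $s=1$. A kernel element has vanishing derivatives of all orders below $q$ at $x_1$. It thus equals $g(x-x_1)$ for a multiaffine form $g$ of degree $q$. The other environments impose $\partial_{x_e-x_1}g=0$.

Let the columns of $U\in\mathbb R^{d\times m}$ be a basis of the orthogonal complement of these differences, and write $u_1,\dots,u_d$ for its rows. The conditions say that $g(x)=G(U^\top x)$ for a form $G$ in $m$ variables. Such a $g$ is multiaffine exactly when $\partial_{u_a}^2G=0$ for all $a$. The design therefore identifies if and only if the $d$ squares $u_a^2$ generate every form of degree $q$ in $m$ variables.

Every design has $m\ge d+1-E$, and every rank-$m$ matrix $U$ arises from a design with equality. By Theorem 4.1 and Lemma A.1, suitable squares exist if $d\ge m^2/(2h_q^2)+Cm^{3/2}$. They do not exist if $d\le m^2/(2h_q^2)-Cm^{3/2}$. The largest feasible $m$ is thus $h_q\sqrt{2d}+O(d^{1/4})$.

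The equation count is asymptotic to $\binom qs^{-1}d^s/s!$. For $s=1$ this is $d/q$, which is too small. If $q<2s$, then $M_{q,s}=1-\binom qsp$, and the count is correct. If $q\ge2s\ge4$, then $M_{q-s,s}<1$ on $(0,\lambda_{q,s}]$, so (2) gives $\lambda_{q,s}>\binom qs^{-1}$. □

## C PROOF OF THE LEARNING CURVE

From here on, we represent a form $g$ of degree $q$ by its symmetric tensor $\Theta$, with $g(x)=\Theta[x,\dots,x]$. Brackets contract the indicated slots, and tensor norms are Euclidean. The norm $\|\Theta\|$ is comparable to the coefficient norm of $g$. The derivatives of order $j$ at $x$ have joint norm comparable to that of $\Theta$ contracted with $q-j$ copies of $x$. Also, $\|\Theta[x]\|\le\|x\|\,\|\Theta\|$. In this appendix, constants may depend on $\mathbf p$.

*Proof of Theorem 5.1.* Every design has $\mathcal B\ge\dim\ker\mathcal I/D\ge\phi_q(\mathbf p)-o(1)$, by Theorem 4.2. It therefore suffices to show that $\limsup\mathbb E\mathcal B\le\phi_q(\mathbf p)$.

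**Reduction to a determinant.** Restrict to coefficients of degree $q$. For a vector $a$ indexed by $s$-sets, define a matrix $A(a)$ by

$$(A(a)^\top\theta)_T=\sum_{|S|=s,\ S\cap T=\varnothing}a_S\theta_{S\cup T},\qquad|T|=q-s.$$

Write $x_e=\alpha y_e$ and $a_e=(y_e^S)_{|S|=s_e}$. Let $H=\sum_eA(a_e)A(a_e)^\top$. On this subspace, $\rho^2\mathcal I\succeq\mathrm{snr}\cdot H$.

The matrix $A(a_e)$ has bounded operator norm and $k_e=\binom d{q-s_e}$ columns. Since $\sum_ek_e\lesssim D$, we have $\operatorname{tr}H\lesssim D$.

For $K>1$, let $\pi_KD$ be the number of eigenvalues of $H$ that are at least $1/K$. Put $\Psi_K(H)=\log\det(I+KH)$. Then

$$\mathcal B\le1-\pi_K+\frac K{\mathrm{snr}},\qquad\frac{\Psi_K(H)}D\le\pi_K\log K+C.\tag{6}$$

The first bound is the min–max principle. For the second, an eigenvalue $\mu<1/K$ contributes at most $\log2$, and any other contributes at most $\log K+\mu$.

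**Comparison with other independent features.** Let $a'_e$ be independent bounded random vectors, independent of the $a_e$, with $\mathbb Ea'_ea_e'^\top\preceq\mathbb Ea_ea_e^\top$. Build $H'$ from them. We claim that

$$\mathbb E\Psi_K(H)\ge\mathbb E\Psi_K(H')-CKD/\sqrt d.\tag{7}$$

Replace one vector at a time, and condition on the sum $H_-$ of the other terms. Put $G=K(I+KH_-)^{-1}$, so that $0\preceq G\preceq KI$. The remaining vector $a$ contributes

$$\log\det(I+\Gamma(a)),\qquad\Gamma(a)=A(a)^\top GA(a).$$

For the original vector, write $A=A(a_e)$ and $A_i=\partial A/\partial y_{e,i}$. The entries of $A_i^\top\theta$ are derivatives $\partial_i\partial_Tg(y_e)$ of the form with coefficients $\theta$. Hence $\sum_i\|A_i^\top\theta\|^2\lesssim\|\theta\|^2$. The Poincaré inequality on the unit sphere, applied entrywise, gives

$$\mathbb E\|\Gamma(a_e)-\mathbb E\Gamma(a_e)\|_F^2\le\frac4{d-1}\,\mathbb E\sum_i\|A_i^\top GA\|_F^2\lesssim\frac{\mathbb E\|GA\|_F^2}{d}\lesssim\frac{K^2k_e}d.$$

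On positive semidefinite $k_e\times k_e$ matrices, $\log\det(I+\cdot)$ is increasing, concave, and $\sqrt{k_e}$-Lipschitz in Frobenius norm. Each $z^\top\Gamma(a)z$ is a nonnegative quadratic form in $a$, so $\mathbb E\Gamma(a_e')\preceq\mathbb E\Gamma(a_e)$. Therefore

$$\mathbb E\log\det(I+\Gamma(a_e))+\frac{CKk_e}{\sqrt d}\ge\log\det(I+\mathbb E\Gamma(a_e))\ge\mathbb E\log\det(I+\Gamma(a_e')).$$

Summing over $e$ proves (7).

**A block-diagonal comparison.** Fix $b$, and take $L=\lfloor d/b\rfloor$ disjoint blocks of $b$ variables. For an environment of gap $s$, choose a uniform $s$-set $S$ of blocks. Let $a_e'=c\bigotimes_{i\in S}u_i$, where the $u_i$ are independent uniform unit vectors in those blocks.

Its second-moment matrix is diagonal, with entries at most $c^2/(\binom Lsb^s)$. The original vector has second-moment matrix $I/(d(d+2)\cdots(d+2s-2))$. So (7) applies for a small constant $c=c(q)>0$.

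Each column of $A(a'_e)$ has a definite degree in every block. Thus $H'$ is block diagonal, and its diagonal blocks include a matrix $H'_Q$ on $\mathcal T_Q$ for every $q$-set $Q$ of blocks. The range of $H'_Q$ is $\sum_{S\subseteq Q}W_S\otimes\mathcal T_{Q\setminus S}$, where $W_S$ is spanned by the product vectors assigned to $S$.

As $d\to\infty$, the numbers of vectors assigned to the sets $S\subseteq Q$ converge to independent Poisson variables with means $p_{|S|}b^{|S|}$. Hence $H'_Q$ converges in law to a random matrix $H^{(b)}$ of size $b^q$. Since $\binom Lqb^q\sim D$, Fatou's lemma and (7) give

$$\liminf_d\mathbb E\Psi_K(H)/D\ge b^{-q}\,\mathbb E\Psi_K(H^{(b)}).$$

Combine this with (6), divide by $\log K$, and let $K\to\infty$. A second use of Fatou's lemma yields

$$\limsup_d\mathbb E\mathcal B\le1-b^{-q}\,\mathbb E\operatorname{rank}H^{(b)}.$$

Fix $\xi\in(0,1)$. As $b\to\infty$, the Poisson counts meet the requirements of Lemma A.2 for $(1-\xi)\mathbf p$ with probability tending to one. The product vectors are almost surely generic. By (5), $\limsup_d\mathbb E\mathcal B\le\phi_q((1-\xi)\mathbf p)$. Let $\xi\to0$. □

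## D A WELL-CONDITIONED DESIGN AT THE THRESHOLD

The next lemma replicates one finite configuration from Lemma A.2. It holds for all polynomials, including those that are not multiaffine, as the gap-one case will require.

**Lemma D.1 (Stable Hermite interpolation).** *Fix $2\le s\le q$ and $\xi\in(0,1)$, and put $\ell=q-s$. For large $n$, there are at most $(1+\xi)\lambda_{q,s}n^s/s!$ points $y_e$ in the unit ball of $\mathbb R^n$, with weights $\omega_e\ge n^{-s}$, such that*

$$\sum_e\omega_e\lesssim1,\qquad\frac cnI\preceq\sum_e\omega_ey_ey_e^\top\preceq\frac CnI.\tag{8}$$

*The origin is one of the points and has weight one. Every polynomial $g=\sum_{|\beta|\le q}g_\beta y^\beta$ satisfies*

$$\mathcal J(g):=\sum_e\omega_e\sum_{|\tau|=\ell}\bigl(\partial^\tau g(y_e)\bigr)^2\gtrsim n^{-s}\sum_{|\beta|\ge\ell}g_\beta^2.\tag{9}$$

*Proof.* **The finite configuration.** Fix a large constant $b\ge q$ and a set of $b$ colors. For each $s$-set $S$ of colors, fix a generic list of $\lfloor\lambda_{q,s}b^s+qb^{s-1}\rfloor$ tuples $(u_i)_{i\in S}$, with $u_i\in\mathbb R^b$. By (5), $\mathcal Q(Q)=0$ for every $q$-set $Q$ of colors. By duality and finite dimensionality, every $\Theta\in\mathcal T_Q$ satisfies

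$$\|\Theta\|^2\lesssim\sum_{S\subseteq Q}\ \sum_{\text{tuples for }S}\bigl\|\Theta[(u_i)_{i\in S}]\bigr\|^2.\tag{10}$$

**The points.** We may assume that $b^2$ divides $n$, by adding boundedly many dummy variables and deleting their coordinates at the end. Split the variables into blocks of size $b$, and give each color to equally many blocks.

Call a multi-index $\gamma$ with $|\gamma|\le s$ *rainbow* if it is the indicator of $s$ variables of distinct colors, and *plain* otherwise. Use two kinds of points.

1. Include every plain $\gamma$, viewed as a point of $\mathbb R^n$. Attach it to the blocks that its support meets.
2. For every $s$ blocks of distinct colors and every tuple listed for those colors, include the point that places each $u_i$ in its block. Attach it to these $s$ blocks.

The number of points is at most

$$\Bigl(\lambda_{q,s}+\frac{q+\binom s2}b\Bigr)\frac{n^s}{s!}+O(n^{s-1}),$$

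which is small enough when $b$ is large.

Give weight $n^{-j}$ to a point attached to exactly $j$ blocks. For any $j$ given blocks,

$$\text{the points attached to all of them have total weight }O(n^{-j}).\tag{11}$$

All points have bounded support size and bounded entries. So (11), with $j=0$ and $j=1$, gives the upper bounds in (8). The coordinate vectors are plain and have weight $1/n$, which gives the lower bound.

**Plain coefficients.** Consider the vector-valued polynomial

$$P(y)=(\partial^\tau g(y))_{|\tau|=\ell}=\sum_{|\gamma|\le s}P_\gamma y^\gamma.$$

The $\tau$ coordinate of $P_\gamma$ is $g_{\gamma+\tau}(\gamma+\tau)!/\gamma!$.

If $\gamma$ is plain, so is every $\gamma'$ with $|\gamma'|\le s$ and $\operatorname{supp}\gamma'\subseteq\operatorname{supp}\gamma$. These lattice points determine polynomials of degree at most $s$ on that coordinate subspace. Hence $\|P_\gamma\|^2\lesssim\sum_{\gamma'}\|P(\gamma')\|^2$. Summing with weights and using (11),

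$$\sum_{\gamma\text{ plain}}\omega_\gamma\|P_\gamma\|^2\lesssim\mathcal J(g).\tag{12}$$

Every $\beta$ with $\ell\le|\beta|<q$ equals $\gamma+\tau$ with $\gamma$ plain and $|\tau|=\ell$. The same holds if $|\beta|=q$ and two factors of $y^\beta$ share a color, since both can be placed in $\gamma$. Thus (12) proves (9) for these coefficients.

**The remaining coefficients.** Let $P^{\rm rb}$ be the rainbow part of $P$. At a point $y$ of the second kind, $P(y)-P^{\rm rb}(y)$ is a bounded combination of boundedly many plain $P_\gamma$. By (11) and (12),

$$n^{-s}\sum_{y\text{ of the second kind}}\|P^{\rm rb}(y)\|^2\lesssim\mathcal J(g).\tag{13}$$

For $q$ blocks of distinct colors, let $\Theta$ hold the coefficients of $g$ with one variable in each block. Each entry of a contraction in (10) is the $\tau$ coordinate of some $P^{\rm rb}(y)$. Here $y$ is attached to $s$ of the blocks, and $\tau$ has one variable in each of the others. The pair $(y,\tau)$ determines the $q$ blocks. Summing (10) over all choices of blocks and applying (13) completes (9).

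Finally, scale all points by one constant to bring them into the unit ball. This changes only the constants. □

## E PROOFS OF THE FIXED-BUDGET BOUNDS

### E.1 From spectra to rates

**Lemma E.1.** *Fix a design.*

*(a) If $\Sigma=\mathcal I^{-1}$ exists, the minimax risk is at most $\min\{R^2,\operatorname{tr}\Sigma\}$. Order $k$ can be certified at tolerance $C\|\Sigma\|_F$.*

*(b) Suppose that $\mathcal I(f)\le V_k(f)/u$ and $\|f\|^2\le C_0V_k(f)$ on a subspace of dimension $L$. Then the minimax risk is $\gtrsim\min\{R^2/C_0,uL\}$, and every certifiable tolerance is $\gtrsim\min\{R^2/C_0,u\sqrt L\}$.*

*Proof.* (a) Weighted least squares is unbiased with covariance $\Sigma$, and the zero estimator has risk at most $R^2$.

For certification, add and subtract independent Gaussian noise to split each release into two independent copies of twice the variance. From the two resulting estimators, form

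$$\widehat V=\sum_{|S|>k}\hat\theta^{(1)}_S\hat\theta_S^{(2)}.$$

With $F=\|\Sigma\|_F$, this has mean $V_k$ and variance at most $4F^2+4FV_k$. Accept when $\widehat V\le\varepsilon/2$. Chebyshev's inequality bounds both error probabilities by $16F^2/\varepsilon^2+16F/\varepsilon$.

(b) Choose a basis $f_1,\dots,f_L$ of the subspace that is orthonormal for $V_k$ and orthogonal for $\mathcal I$. For $\varepsilon\le R^2/C_0$, consider $f=\sqrt{\varepsilon/L}\sum_i\pm f_i$ with independent uniform signs. Every such $f$ is admissible and has $V_k(f)=\varepsilon$.

The data reduce to independent unit-variance Gaussian observations of the signs, each with squared mean at most $\varepsilon/(uL)$. If $\varepsilon\le uL$, each sign has Bayes error bounded below by a constant. Since $\|\hat f-f\|^2\ge V_k(\hat f-f)$, the risk is $\gtrsim\varepsilon$.

The divergence of this mixture from $f=0$ satisfies

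$$1+\chi^2=\prod_i\cosh\bigl(\varepsilon\mathcal I(f_i)/L\bigr)\le\exp\bigl(\varepsilon^2/(2u^2L)\bigr).$$

A certificate forces total variation at least $1-2\delta$, and hence $\varepsilon\gtrsim u\sqrt L$. □

Part (a) needs only two independent unbiased copies of the releases, with covariance dominated by that of the split Gaussian releases. For binary records, orthogonality of the $\psi_T^e$ gives

$$\operatorname{Var}\Bigl((Y-\tfrac12)\sum_Ta_T\psi_T^e\Bigr)\le\frac{\|a\|^2}{4(1-\alpha^2)}\le\|a\|^2.$$

Splitting each sample in half supplies the two copies. The designs below have $n_e\gtrsim N/d^s$, so rounding down to even integers costs only a constant when $N\ge Cd^s$. This proves the statement about empirical moments in Section 6.

### E.2 Lower bounds for every design

On the forms of degree $q$, the trace of $\mathcal I$ is at most

$$\frac N{\sigma^2}\sum_{j\le\ell}\binom dj\alpha^{2(q-j)}\lesssim\frac{d^q}v.$$

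At least half of its $\binom dq$ eigenvalues there are therefore $O(1/v)$. On these forms, $V_k(f)=\|f\|^2$. Lemma E.1(b) gives the lower bound in Theorem 6.1 and the term $vd^{q/2}$ in Theorem 6.2.

### E.3 Upper bounds for gaps at least two

Apply Lemma D.1 with $n=d$. Take $x_e=\alpha y_e$ and $n_e\propto\omega_e$. Use (9) for $g(y)=\alpha^{-\ell}f(\alpha y)$, whose coefficients are $\alpha^{|S|-\ell}\theta_S$. This gives

$$\mathcal I(f)\gtrsim v^{-1}\sum_{|S|\ge\ell}\theta_S^2.$$

The origin releases every remaining coefficient with budget $\gtrsim N$. Hence $\Sigma\preceq CvI$. It follows that $\operatorname{tr}\Sigma\lesssim vd^q$ and $\|\Sigma\|_F\lesssim vd^{q/2}$. With Lemma E.1(a), this proves both theorems for $s\ge2$.

### E.4 Upper bounds for gap one

Put $v_0=v/d=\sigma^2/(N\alpha^2)$. We have $m\le(1-\xi)h_q\sqrt{2d}$. We may assume that $m$ exceeds a large constant. Otherwise, raising it to that constant uses fewer environments and leaves the claimed rates unchanged.

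**The unspanned subspace.** Apply Lemma D.1 in $m$ variables with gap two. It gives points $y_1,\dots,y_t$, where

$$t\le(1+\xi)m^2/(2h_q^2)\le d.$$

By (8), the eigenvalues of $\Lambda=m\sum_a\omega_ay_ay_a^\top$ lie between two positive constants. Let $U\in\mathbb R^{t\times m}$ have rows $u_a=\sqrt{m\omega_a}\,\Lambda^{-1/2}y_a$. Then $U^\top U=I$.

For a symmetric tensor $B$ of order $q$, apply (9) to the form with tensor $(\Lambda^{-1/2})^{\otimes q}B$. Since $(m\omega_a)^2\ge\omega_a$, we obtain

$$\sum_{a\le t}\|B[u_a,u_a]\|^2\gtrsim m^{-2}\|B\|^2.\tag{14}$$

**The design.** Use the following $d-m+1$ environments:

- $\alpha w$ for each $w$ in an orthonormal basis of $\operatorname{Col}(U)^\perp\subseteq\mathbb R^t$, each with budget $N/(4t)$;
- $\alpha\mathbf e_a$ for each coordinate vector with $a>t$, each with budget $N/(4d)$;
- the origin, with the remaining budget, which is at least $N/2$.

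Let $\Theta$ be the tensor of the degree-$q$ part of $f$, and let $f_{<q}$ be the rest. The origin releases the coefficients of $f_{<q}$. The derivatives of order $q-1$ at $x_e$, minus those at the origin, are $q!$ times entries of $\Theta[x_e]$. The origin holds at least half the budget, so

$$\sigma^2\mathcal I(f)\gtrsim N\|f_{<q}\|^2+\sum_en_e\|\Theta[x_e]\|^2.$$

Decompose $\Theta$ orthogonally as $U^{\otimes q}B+\Theta_1+\Theta_2$. Here $\Theta_2$ contains the entries with some index above $t$, and $U^{\otimes q}B$ is the projection onto $\operatorname{Col}(U)^{\otimes q}$. For an orthogonal projection $P$, the operator $I-P^{\otimes q}$ is dominated by the sum of the operators $I-P$ acting on the separate slots. By symmetry of $\Theta$,

$$v_0\mathcal I(f)\gtrsim\|f_{<q}\|^2+\frac{\|\Theta_1\|^2}t+\frac{\|\Theta_2\|^2}d.\tag{15}$$

**The spectrum.** On the subspace $B=0$, which has codimension at most $m^q$, (15) gives $\mathcal I(f)\gtrsim\|f\|^2/(v_0d)$.

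For general $f$, multiaffinity gives $\Theta[\mathbf e_a,\mathbf e_a]=0$. Hence $\|B[u_a,u_a]\|=\|\Theta_1[\mathbf e_a,\mathbf e_a]\|$ for $a\le t$. By (14), $\|B\|^2\lesssim m^2\|\Theta_1\|^2$. Since $t\lesssim m^2$, (15) yields

$$\mathcal I(f)\gtrsim\frac{\|f\|^2}{v_0(d+m^4)}.$$

So all eigenvalues of $\Sigma$ are $O(v_0(d+m^4))$, and all but $m^q$ of them are $O(v_0d)$. Therefore

$$\operatorname{tr}\Sigma\lesssim v_0(d^{q+1}+m^{q+4})\lesssim vd^q,\qquad\|\Sigma\|_F\lesssim v_0(d^{q/2+1}+m^{q/2+4})=r.$$

The first bound uses $m\lesssim\sqrt d$ and $q\ge2$. Lemma E.1(a) gives both upper bounds.

### E.5 The additional certification obstruction

It remains to prove the lower bound $v_0m^{q/2+4}$ for $s=1$. For bounded $m$ it follows from Appendix E.2, so let $m$ be large.

Take any design with at most $d-m+1$ environments, and put $z_e=x_e-x_1$. Then $\|z_e\|\le2\alpha\le1$. Choose $U\in\mathbb R^{d\times m}$ with orthonormal columns orthogonal to every $z_e$, and write $u_a$ for its rows. Define

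$$w_a=\sum_e\frac{n_ez_{e,a}^2}{N\alpha^2},\qquad\text{so that}\qquad\sum_aw_a\le4,\quad\sum_a\|u_a\|^2=m.$$

**Many tensors have a small diagonal.** Symmetric tensors $B$ of order $q$ on $\mathbb R^m$ form a space of dimension $D_0\ge m^q/q!$. Call a row *heavy* if $\|u_a\|^2>4\,q!/m$, and *light* otherwise. There are at most $m^2/(4\,q!)$ heavy rows. Requiring $B[u_a,u_a]=0$ for all of them imposes at most $D_0/4$ linear conditions.

The quadratic form

$$\Phi(B)=\sum_{a\text{ light}}(w_a+m^{-2})\|B[u_a,u_a]\|^2$$

has trace at most $m^{q-2}\sum_{a\text{ light}}(w_a+m^{-2})\|u_a\|^4\lesssim m^{q-4}$. So at most $D_0/4$ of its eigenvalues exceed $Cm^{-4}$. On a subspace of dimension at least $D_0/2$, we therefore have

$$\sum_aw_a\|B[u_a,u_a]\|^2\lesssim\frac{\|B\|^2}{m^4},\qquad\sum_a\|B[u_a,u_a]\|^2\lesssim\frac{\|B\|^2}{m^2}.\tag{16}$$

**They give weakly observed mechanisms.** For $B$ in this subspace, let $\Theta^0=U^{\otimes q}B$. Obtain $\Theta$ by setting to zero every entry of $\Theta^0$ with a repeated index. The second bound in (16) gives $\|\Theta-\Theta^0\|\lesssim\|B\|/m$. Hence $\|\Theta\|\asymp\|B\|$.

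Define $f(x)=\Theta[x-x_1,\dots,x-x_1]$. This polynomial is multiaffine. Its top-degree tensor is $\Theta$, and its lower-degree tensors are bounded multiples of contractions of $\Theta$ with $x_1$. Thus

$$V_k(f)\asymp\|f\|^2\asymp\|B\|^2.$$

Since $\Theta^0[z_e]=0$, for distinct $i_2,\dots,i_q$ we have

$$\Theta[z_e]_{i_2\cdots i_q}=-\sum_{j=2}^qz_{e,i_j}\,\Theta^0_{i_j\,i_2\cdots i_q}.$$

All other entries of $\Theta[z_e]$ vanish. It follows that $\|\Theta[z_e]\|^2\lesssim\sum_az_{e,a}^2\|B[u_a,u_a]\|^2$.

Every released derivative contracts $\Theta$ with at least one copy of $z_e$, and $\|z_e\|\le1$. Therefore, by (16),

$$\mathcal I(f)\lesssim\sigma^{-2}\sum_en_e\|\Theta[z_e]\|^2\lesssim\frac1{v_0}\sum_aw_a\|B[u_a,u_a]\|^2\lesssim\frac{V_k(f)}{v_0m^4}.$$

Apply Lemma E.1(b) with $u\asymp v_0m^4$ and $L\asymp m^q$. Every certifiable tolerance is $\gtrsim\min\{R^2,v_0m^{q/2+4}\}$. Together with Appendices E.2–E.4, this completes the proofs of Theorems 6.1 and 6.2. □
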